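# A Fifth Type of Learning Curve

Claude

*Autonomous unpublished manuscript*

The known classification of learning curves into four types omits the case in which the teacher is noisy and the correct machines have positive prior measure. The present paper treats this case for Gibbs learning at temperature $T$, where $T=1$ gives the Bayes posterior. The machine is a smooth feedforward network with a Gaussian prior. The inputs have a positive continuous density on two smooth compact regions of $R^n$, and the labels are flipped with a fixed probability. With $\lambda=2/(n+1)$, the generalization error after $t$ examples satisfies (a) $\varepsilon\sim B\,t^{-1-\lambda}$ for $T>1$, with $B$ smallest at $T=2$; (b) $\varepsilon\sim B'(\log t/t)^{1+\lambda}$ at $T=1$; and (c) $\varepsilon=t^{-\lambda-T+o(1)}$ in an interval below $T=1$. (d) For $0<T<1-\lambda$, the error is of order $\log t/t$. For a perceptron with positively curved convex classes and $n\ge2$, law (c) holds down to $T=1-\lambda$. Below that temperature, and for minimum-error learning, the coefficient of $\log t/t$ depends only on $n$ and the noise rate. No annealed approximation is used.

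## 1 Introduction

Amari, Fujita, and Shinomoto (1992) classified learning curves by three questions: whether the machine is stochastic, whether the teacher is noisy, and whether the correct machine is unique. Their fastest law, $t^{-2}$, belongs to a noiseless teacher with a neutral zone between the classes, so that the correct machines fill a set of positive measure. Their noisy law for deterministic machines assumes a unique correct machine. We ask what happens when noise and a neutral zone are present together.

Gibbs learning at a finite temperature was developed by Levin *et al.* (1990), Györgyi and Tishby (1990), and Seung *et al.* (1992). Haussler *et al.* (1996) gave rigorous bounds of the same kind for finite classes. More recently, McLatchie *et al.* (2024) showed that, under posterior concentration conditions, the temperature has a vanishing effect on the predictive distribution. Zhu *et al.* (2026) studied overfitting by related rules in noisy classification.

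For our problem, the general theory gives upper bounds. The error is $O(1/t)$ above the Bayes temperature (Zhang 2006; Bhattacharya *et al.* 2019). It is $O(\log t/t)$ for minimum-error learning (Massart and Nédélec 2006), and that logarithm is known to be needed in the worst case over distributions. These bounds do not determine the learning curve of a fixed problem, and we know of no work that does so in the present case.

We find that the type of the curve depends on the temperature. The Bayes temperature is a critical point. Above it, the annealed approximation is asymptotically exact. At it, a power of $\log t$ appears. Just below it, the exponent varies continuously, and at low temperatures learning freezes at the order $\log t/t$.

Several ingredients have precedents. The exponent $2/(n+1)$ occurs in the mean width of random polytopes (Schneider and Wieacker 1980), and our patches are modeled on the cap coverings of Bárány and Larman (1988). Powers of $\log t/t$ occur in the Bayes risk of a point hypothesis (Rubin and Sethuraman 1965). The freezing resembles that of the random energy model (Derrida 1981), and its coefficient is analogous to the length of the best-scoring segment of a random walk (Dembo and Karlin 1991). Our change of teacher is the likelihood-ratio device used for scan statistics by Siegmund and Yakir (2000).

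## 2 Main Results

We make three assumptions throughout.

**(i) Inputs.** The classes $D_+,D_-\subset R^n$ are disjoint, and each is the closure of a nonempty bounded open set with $C^\infty$ boundary. The input distribution $\mu$ has a density $p$ that is continuous and positive on $D=D_+\cup D_-$ and zero elsewhere.

**(ii) Machine.** The output is $+1$ if $f(x,w)>0$ and $-1$ otherwise, where
$$f(x,w)=g(x,v)+c,\qquad g(x,v)=F(Ux+b,\omega),\qquad v=(U,b,\omega),\quad w=(v,c).$$
The function $F$ is $C^\infty$, and its first and second derivatives grow at most polynomially. The family of dichotomies has finite VC dimension $V$. Under the prior $q$, the components of $w$ are independent standard normal variables.

**(iii) Correct machines.** Let $\Delta(w)\subset D$ be the set of misclassified inputs, and put $e(w)=\mu(\Delta(w))$. The set $S_0=\{w:e(w)=0\}$ has prior measure $P_0>0$.

Assumption (ii) covers networks of any fixed depth and width with logistic or tanh hidden units (Karpinski and Macintyre 1997). It also covers the perceptron $g=u\cdot x+b$. We speak of the *convex perceptron* when the machine is a perceptron, $n\geq2$, and $D_\pm$ are convex with everywhere positive Gaussian curvature.

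The teacher flips each label independently with probability $\eta\in(0,1/2)$. Put
$$J=\log\frac{1-\eta}{\eta},\qquad I=(1-2\eta)J,\qquad \lambda=\frac2{n+1},\qquad s=1-\lambda=\frac{n-1}{n+1},$$
$$a(u)=1-\eta^{1-u}(1-\eta)^u-\eta^u(1-\eta)^{1-u}.$$
The function $a$ is strictly concave and symmetric about $1/2$, with $a(0)=a(1)=0$ and $a'(1)=-I$.

At temperature $T=1/\beta>0$, the learner draws $w$ from the Gibbs distribution, whose density is proportional to $q(w)\exp\{-\beta J\times(\text{number of training errors})\}$. For $T=1$ this is the Bayes posterior. By $T=0$ we mean any measurable rule that minimizes the number of training errors. The learning curve $\varepsilon(t)$ is the expectation of $e(w)$ after $t$ examples. All limits are taken as $t\to\infty$ with the problem and $T$ fixed.

The results are as follows. The constant $C\in(0,\infty)$, given in equation 8.3, does not depend on $T$ or $\eta$.

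**Case 5a.** For $T>1$,
$$\varepsilon(t)\sim\frac{C\lambda\,\Gamma(1+\lambda)}{P_0}\,\{a(1/T)\,t\}^{-1-\lambda}.$$

**Case 5b.** For $T=1$,
$$\varepsilon(t)\sim\frac{C\lambda}{(1+\lambda)P_0}\left(\frac{\log t}{It}\right)^{1+\lambda}.$$

**Case 5c.** Put $T_1=8nV/(8nV+\lambda)$. For $T_1\le T<1$,
$$\varepsilon(t)=t^{-\lambda-T+o(1)}.$$
For the convex perceptron, this holds on the whole interval $s\le T<1$.

**Case 5d.** For $0<T<s$, the error is of exact order $\log t/t$. For the convex perceptron and $0\le T<s$,
$$\varepsilon(t)\sim\frac{n-1}{n+1}\,\frac{\log t}{It}.$$

The following picture guides the proofs. The boundary of $D$ carries about $t^s$ small patches, and the machines that err only in a given patch have prior measure about $1/t$. By chance, the labels in a patch favor such machines by a likelihood ratio $t^\theta$ with probability about $t^{-\theta}$. The patch then outweighs $S_0$ if $\theta>T$. For $T<s$, some patch almost always does so.

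## 3 The Average Generalization Error

We write $\Pr$ and $\langle\ \rangle$ for probability and expectation over the examples. The letter $K$ denotes constants that may change from line to line.

For $B\subset D$, let $N(B)$ be the number of examples in $B$. Let $R(B)$ be the number of these that are flipped minus the number that are not. The machine $w$ makes $R(\Delta(w))$ fewer training errors than the true dichotomy. Hence
$$\varepsilon(t)=\Big\langle\frac1{Z_t}\int eL^\beta\,dq\Big\rangle,\qquad L(w)=e^{JR(\Delta(w))},\qquad Z_t=\int L^\beta\,dq\ \ge P_0 .$$
Independence of the examples gives
$$\langle L(w)^u\rangle=\{1-a(u)e(w)\}^t. \tag{3.1}$$

Let $\Pr_w$ and $\langle\ \rangle_w$ refer to a teacher who flips the outputs of $w$ instead of the true labels. The likelihood ratio of $\Pr_w$ to $\Pr$ is $L(w)$, and this remains true conditionally on the inputs.

We use four standard facts about a class of sets with VC dimension at most $V$.

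- **(V1)** The class cuts out at most $(N+1)^V$ subsets from $N$ points (Sauer 1972).
- **(V2)** For any probability measure, the class splits into at most $K(\gamma,V)$ parts, within each of which symmetric differences have measure at most $\gamma$ (Dudley 1978).
- **(V3)** Let $\alpha>0$, and draw $t$ independent points from a law $P$. With probability $1-O(t^{-3})$, every set $B$ of the class contains $tP(B)$ of them, up to an error of at most $\alpha tP(B)+K\log t$ (Boucheron *et al.* 2005, Theorem 5.1).
- **(V4)** If all the sets lie in one set of probability $O(\log t/t)$, then $\langle\sup_B|R(B)-\langle R(B)\rangle_w|\rangle_w=o(\log t)$, uniformly in $w$. This follows from symmetrization and (V1), which bound the left side by a multiple of $(\log t\,\log\log t)^{1/2}$.

Next we describe the machines with a small error. For small $\delta>0$, put
$$W(\delta)=\{w:0<e(w)\le\delta\},\qquad \rho=\delta^{1/(n+1)}.$$
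Choose a maximal $\rho$-separated set of points $z$ on $\partial D$. There are $O(\rho^{1-n})=O(\delta^{-s})$ of them. For $M\ge1$, define the *patch*
$$\Pi(z,M)=\{x\in D:\ |x-z|\le M\rho,\ \ \mathrm{dist}(x,\partial D)\le M\rho^2\}.$$
Its probability is at most $KM^n\delta$. For fixed $M$, each patch meets a bounded number of others.

**Lemma 1.** *The following hold as $\delta\to0$.*

*(a) $q(W(\delta))\sim C\delta^\lambda$, where $0<C<\infty$.*

*(b) For every $\gamma>0$ there is an $M$ with the following property. Apart from a set of measure at most $\gamma\delta^\lambda$, the set $W(\delta)$ splits into groups $G_z$ such that $q(G_z)\le M\delta$ and $\Delta(w)\subset\Pi(z,M)$ for $w\in G_z$.*

*(c) There is a $k$ such that, for all $M\ge1$, the machines in $W(\delta)$ whose error set lies in no patch $\Pi(z,M)$ have measure at most $(\log(1/\delta))^k\,\delta^\lambda M^{-\lambda/8}$.*

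*(d) For the convex perceptron, all of $W(\delta)$ splits into $O(\delta^{-s})$ groups of measure $O(\delta)$. The error sets of a group lie in two boxes of volume $O(\delta)$, one for each class.*

The proof is geometric and is given in Section 8. Until then we fix
$$\delta=K_0\frac{\log t}{t},\qquad W=W(\delta),\qquad \theta(w)=\frac{It\,e(w)}{\log t},$$
where the constant $K_0\ge3/I$ is chosen by the next lemma.

**Lemma 2.** *If $K_0$ is large enough, then with probability $1-O(t^{-3})$ every $w$ with $e(w)>\delta$ has $L(w)\le t^{-3(1+T)}$.*

*Proof.* Apply (V3) to the flipped and unflipped examples separately, with $\alpha=(1-2\eta)/2$. This gives $\log L(w)\le-Ite(w)/2+K\log t$ for all $w$. ∎

For $T>0$ it follows that
$$\varepsilon(t)=\Big\langle\frac1{Z_t}\int_WeL^\beta\,dq\Big\rangle+O(t^{-3}). \tag{3.2}$$

For a set $H$ of machines, let $Y_H$ be the average of $\log L$ over $H$ with respect to $q$. Jensen's inequality gives
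$$\int_HL^\beta\,dq\ \ge\ q(H)\,e^{\beta Y_H}. \tag{3.3}$$

**Lemma 3.** *Fix $\alpha,\gamma>0$. For large $t$, apart from a set of measure at most $2\gamma\delta^\lambda$, the set $W$ splits into clusters $H$. Each cluster lies in one group of Lemma 1(b) and has $q(H)\ge1/t$, and $\theta$ varies on it by at most $\alpha$. Uniformly over the clusters and over $w\in H$, with $\Pr_w$-probability tending to one,*
$$Y_H\ge(\theta(w)-2\alpha)\log t,\qquad \log L(w)\le(\theta(w)+\alpha)\log t. \tag{3.4}$$

*Proof.* Apply (V2) to $\mu$ conditioned on a patch. Each group then splits into a bounded number of parts, within which
$$It\,\mu(\Delta(w)\triangle\Delta(w'))\le\alpha\log t.$$
Discard the parts of measure below $1/t$. Their total measure is $O(\delta^{-s}/t)=o(\delta^\lambda)$. The remaining parts are the clusters.

We have
$$\langle\log L(w')\rangle_w=It\,\{e(w)-\mu(\Delta(w)\triangle\Delta(w'))\}.$$
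Both $Y_H$ and $\log L(w)$ are sums of independent bounded terms that vanish for examples outside the patch. Their variances are therefore $O(\log t)$, and Chebyshev's inequality gives equation 3.4. ∎

## 4 Case 5a: Above the Bayes Temperature

Here $0<\beta<1$, so that $a=a(\beta)>0$. Let $\tilde E_w$ denote expectation under the law with density $L(w)^\beta/\langle L(w)^\beta\rangle$. By equation 3.1,
$$\varepsilon(t)=\int e(w)\{1-ae(w)\}^t\ \tilde E_w[1/Z_t]\ dq(w).$$
The factor $\tilde E_w[1/Z_t]$ is at most $1/P_0$. We show that it tends to $1/P_0$ uniformly on $e(w)\le M/t$, for each fixed $M$.

For a single example, the factor contributed to $L(w)^\beta L(w')^\beta$ has expectation at most $1-ae(w')+e^{2\beta J}e(w)$. Therefore $\tilde E_wL(w')^\beta\le K_M\exp\{-ate(w')\}$, and
$$\tilde E_wZ_t\le P_0+K_M\int_{e>0}\exp\{-ate\}\,dq\ \longrightarrow\ P_0 .$$
Jensen's inequality now gives the required limit.

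By Lemma 1(a) and integration by parts,
$$\int e(1-ae)^t\,dq\sim C\lambda\,\Gamma(1+\lambda)(at)^{-1-\lambda}.$$
The share of this integral coming from $e>M/t$ is arbitrarily small when $M$ is large.

For a noiseless teacher, replace $L(w)^\beta$ by the indicator that $w$ fits all the examples. The same argument applies with $a=1$. We have obtained the following theorem.

**Theorem 1.** *Under assumptions (i)–(iii), for $T>1$,*
$$\varepsilon(t)\sim\frac{C\lambda\,\Gamma(1+\lambda)}{P_0}\,\{a(1/T)\,t\}^{-1-\lambda}.$$
*For a noiseless teacher, and a learner who samples the prior conditioned on fitting the examples, the same formula holds with $a(1/T)$ replaced by $1$.*

**Remark.** Noise thus multiplies the effective number of examples by $a(1/T)$. This factor is largest at $T=2$, where it equals $1-2\sqrt{\eta(1-\eta)}$. The minimizing temperature does not depend on the network, the inputs, or the noise rate.

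The noiseless law is $t^{-2}$ only when $n=1$. Theorem 2 of Amari *et al.* (1992) assumes that the error grows linearly with the distance from $S_0$. By Lemma 1(a), that assumption fails for the present networks when $n\ge2$.

## 5 Case 5b: At the Bayes Temperature

For $T=1$, changing the teacher in equation 3.2 gives
$$\varepsilon(t)=\int_We(w)\,\langle1/Z_t\rangle_w\,dq(w)+O(t^{-3}). \tag{5.1}$$
We show that, for most $w$, the factor $\langle1/Z_t\rangle_w$ falls from $1/P_0$ to $0$ as $\theta(w)$ crosses $1$. Fix small $\alpha,\gamma>0$, and take the clusters of Lemma 3.

Suppose first that $w$ lies in a cluster and $\theta(w)\ge1+3\alpha$. Equations 3.3 and 3.4 give $Z_t\ge t^\alpha$ with $\Pr_w$-probability tending to one. Since $Z_t\ge P_0$ always, $\langle1/Z_t\rangle_w\to0$ uniformly.

For the other side of the threshold, we must control the machines whose error sets overlap $\Delta(w)$. Put
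$$\pi(x)=q\{w'\in W:x\in\Delta(w')\},$$
so that $\int\pi\,d\mu=O(\delta^{1+\lambda})$. Each $x$ lies in a bounded number of patches, so the clustered machines that err at $x$ have measure $O(\delta)$. By Fubini's theorem,
$$\int_{\text{clusters}}dq(w)\int_{\Delta(w)}\pi\,d\mu=O(\delta^{2+\lambda}).$$
After removing a further set of measure $o(\delta^\lambda)$, we may therefore assume that
$$\int_{\Delta(w)}\pi\,d\mu\le\delta^2\log t. \tag{5.2}$$

Let $w$ be such a machine with $\theta(w)\le1-\alpha$. By equation 3.4, $L(w)\le t$ with $\Pr_w$-probability tending to one. The exceptional event of Lemma 2 thus has $\Pr_w$-probability at most $t\cdot O(t^{-3})+o(1)$. The machines with $e>\delta$ consequently contribute $o(1)$ to $Z_t$, in $\Pr_w$-probability.

For $w'\in W$, write $\Delta=\Delta(w)$ and $\Delta'=\Delta(w')$, and let $\zeta=\min(\alpha,\lambda)/4$. Apply (V4) to the sets $\Delta\cap\Delta'$. With $\Pr_w$-probability tending to one, all $w'$ satisfy
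$$L(w')\le t^\zeta\exp\{It\mu(\Delta\cap\Delta')\}\ e^{JR(\Delta'\setminus\Delta)} .$$
The last factor has $\Pr_w$-expectation one. The integral of the right side over $W$ therefore has expectation
$$t^\zeta\int_W\exp\{It\mu(\Delta\cap\Delta')\}\,dq(w'). \tag{5.3}$$

Split this integral according to whether $It\mu(\Delta\cap\Delta')\le(\lambda/2)\log t$. Where this inequality holds, the contribution to the integral is at most $t^{\lambda/2}q(W)=t^{-\lambda/2+o(1)}$. By equation 5.2 and Markov's inequality, the remaining machines have measure at most $t^{-1+o(1)}$. Their integrand is at most $t^{\theta(w)}\le t^{1-\alpha}$, so they contribute at most $t^{-\alpha+o(1)}$.

Expression 5.3 thus tends to zero. Hence $Z_t\to P_0$ in $\Pr_w$-probability, and $\langle1/Z_t\rangle_w\to1/P_0$, uniformly over the machines considered.

The removed machines contribute at most $(2\gamma/P_0+o(1))\delta^{1+\lambda}$ to equation 5.1. Letting $\alpha$ and $\gamma$ tend to zero gives
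$$\varepsilon(t)\sim\frac1{P_0}\int_{\theta\le1}e\,dq,$$
and Lemma 1(a) evaluates the integral.

**Theorem 2.** *Under assumptions (i)–(iii), a machine drawn from the Bayes posterior has*
$$\varepsilon(t)\sim\frac{C\lambda}{(1+\lambda)P_0}\left(\frac{\log t}{It}\right)^{1+\lambda}.$$

## 6 Case 5c: Below the Bayes Temperature

We first estimate the probability that the noise strongly favors some incorrect cluster.

**Lemma 4.** *Let $0<\theta_0<2$, and let $\alpha>0$ be small. With probability at least*
$$(1-o(1))\,(1-\exp\{-t^{s-\theta_0-3\alpha}\}),$$
*there is a set $H$ of machines, all with $e>1/t$, such that $q(H)\ge1/t$ and $Y_H\ge(\theta_0-3\alpha)\log t$.*

*Proof.* By Lemma 1(a), the machines with $|\theta-\theta_0|\le\alpha$ have measure at least $\delta^\lambda/K$. Take $\gamma<1/(4K)$ in Lemma 3. At least half of this measure then lies in clusters. Each group has measure $O(\delta)$, and each patch meets a bounded number of others. We can therefore choose at least $\delta^{-s}/K'$ clusters $H_i$ with disjoint patches, each containing a machine $w_i$ with $|\theta(w_i)-\theta_0|\le\alpha$. On these clusters $\theta\ge\theta_0-2\alpha>0$, so $e>1/t$ for large $t$.

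Let $E_i$ be the event $Y_{H_i}\ge(\theta_0-3\alpha)\log t$, and put $E_i'=E_i\cap\{L(w_i)\le t^{\theta_0+2\alpha}\}$. Writing $X$ for the inputs, we have
$$\Pr(E_i\mid X)\ge t^{-\theta_0-2\alpha}\,{\Pr}_{w_i}(E_i'\mid X).$$
By equation 3.4, $\Pr_{w_i}(E_i')\to1$ uniformly. The law of $X$ is the same for every teacher. Hence the average over $i$ of $\Pr_{w_i}(E_i'\mid X)$ is at least $1/2$ with probability $1-o(1)$.

For such $X$ and large $t$, we obtain $\sum_i\Pr(E_i\mid X)\ge t^{s-\theta_0-3\alpha}$. Given $X$, the events $E_i$ are independent, because the patches are disjoint. The lemma follows. ∎

Let $0<T<1$, and take $\theta_0=T+4\alpha$. By equation 3.3, the set $H$ contributes at least $t^{\beta\alpha}$ to $Z_t$. By equation 3.1 and Jensen's inequality, every moment of $\int_{e\le1/t}L^\beta dq$ is bounded in $t$. This integral thus exceeds $t^{\beta\alpha}$ only with probability $O(t^{-3})$.

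When $H$ exists and the integral does not exceed $t^{\beta\alpha}$, at least half of the Gibbs distribution lies on $e>1/t$. Consequently $\varepsilon(t)\ge K^{-1}t^{-1}\min(1,t^{s-T-7\alpha})$. Since $\alpha$ is arbitrary,
$$\varepsilon(t)\ge t^{-\max(1,\,\lambda+T)-o(1)}. \tag{6.1}$$

For the upper bound, equation 3.2 and the inequality $\min(1,z)\le z^T$ give
$$\varepsilon(t)\le K\delta\,\Big\langle\Big(\int_WL^\beta dq\Big)^T\Big\rangle+O(t^{-3}). \tag{6.2}$$
On any $W'\subset W$, we have $L^\beta\le L\,(\max_{W'}L)^{\beta-1}$. Hölder's inequality and $\langle L\rangle=1$ then yield
$$\Big\langle\Big(\int_{W'}L^\beta dq\Big)^T\Big\rangle\le\big\langle\max_{W'}L\big\rangle^{1-T}\,q(W')^T. \tag{6.3}$$

Suppose that every error set in $W'$ lies in one of $O(\delta^{-s})$ sets $\Pi$, each of probability at most $KM^n\delta$. Given the inputs, (V1) allows at most $(N(\Pi)+1)^V$ error patterns in each $\Pi$. For each pattern, $L$ has conditional expectation one. Bounding the maximum by the sum, we get
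$$\big\langle\max_{W'}L\big\rangle\le K\delta^{-s}(M^n\log t)^V. \tag{6.4}$$

For the convex perceptron, Lemma 1(d) allows $W'=W$ with $M=1$. The right side of equation 6.3 is then at most $t^{s(1-T)-\lambda T+o(1)}=t^{s-T+o(1)}$.

For a general network, let $W_j$ consist of the machines in $W$ for which $j\geq 0$ is the least integer such that $\Delta(w)$ lies in some $\Pi(z,2^j)$. Only $O(\log t)$ values of $j$ occur. Lemma 1(a) and (c) give $q(W_j)\le t^{-\lambda+o(1)}2^{-j\lambda/8}$, uniformly in $j$. Since $z\mapsto z^T$ is subadditive, equations 6.3 and 6.4 give
$$\Big\langle\Big(\int_WL^\beta dq\Big)^T\Big\rangle\le t^{s-T+o(1)}\sum_j2^{j\{nV(1-T)-\lambda T/8\}} .$$
The sum is $O(\log t)$ when $T\ge T_1$. Substitution in equation 6.2 proves the following theorem.

**Theorem 3.** *Under assumptions (i)–(iii), the lower bound in equation 6.1 holds for all $0<T<1$. Moreover,*
$$\varepsilon(t)=t^{-\lambda-T+o(1)}$$
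*for $T_1\le T<1$. For the convex perceptron, this equality holds for all $s\le T<1$.*

## 7 Case 5d: The Frozen Phase

Let $n\ge2$ and $0\le T<s$. Fix any $\zeta\in(0,s-T)$. Apply Lemma 4 with $\theta_0=s-4\alpha$ and $7\alpha<\zeta$. With probability tending to one,
$$\max L\ge t^{s-\zeta},\qquad\text{and, if }T>0,\qquad Z_t\ge t^{-1+\beta(s-\zeta)}. \tag{7.1}$$
The last exponent is positive.

Let $T>0$. By equation 3.1, the machines with $e\le\kappa\log t/t$ contribute at most $t^{\kappa e^{\beta J}}$ to $Z_t$ in expectation. For small $\kappa$, this is negligible compared with the bound in equation 7.1. The Gibbs distribution therefore concentrates on $e>\kappa\log t/t$. Together with equation 3.2, this shows that $\varepsilon(t)$ has exact order $\log t/t$.

For the convex perceptron, we show that $\theta(w)$ concentrates at $s$. Fix a small $\alpha'>0$, and consider separately the two parts of $W$ on which $\theta\ge s+\alpha'$ and $\theta\le s-\alpha'$.

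The function $u\mapsto s-\theta a(u)/I-us$ vanishes at $u=1$, where its derivative is $\theta-s$. For the first part, choose $u$ slightly below $1$, so that $a(u)>0$. For the second part, choose $u$ slightly above $1$, so that $a(u)<0$, and keep $u<\beta$ if $T>0$. In each part the worst value of $\theta$ is the endpoint $s\pm\alpha'$. We can thus choose $\zeta\in(0,s-T)$ so that, throughout each part,
$$s-\theta(w)a(u)/I\le u(s-4\zeta). \tag{7.2}$$

Take a group $G$ of Lemma 1(d), and cut each of its two boxes into $k^n$ congruent cells. A hyperplane meets $O(k^{n-1})$ of these cells. Every error set of the group therefore satisfies
$$\Lambda\subset\Delta(w)\subset\Lambda',\qquad\mu(\Lambda'\setminus\Lambda)=O(\delta/k),$$
where $\Lambda$ and $\Lambda'$ are unions of cells intersected with the corresponding classes. The number of possible pairs $(\Lambda,\Lambda')$ depends only on $k$ and $n$.

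All machines with the same pair obey $L(w)\le\exp\{JR(\Lambda)+JN(\Lambda'\setminus\Lambda)\}$. The $u$th moment of this bound is
$$\{1-a(u)\mu(\Lambda)+(e^{uJ}-1)\mu(\Lambda'\setminus\Lambda)\}^t\le t^{-\theta(w)a(u)/I+O(1/k)}.$$

Let $L_G$ be the maximum of $L$ over the members of $G$ in the part under consideration, or zero if there are none. There are $O(\delta^{-s})$ groups. For a large fixed $k$, equation 7.2 therefore gives $\langle\sum_GL_G^u\rangle\le t^{u(s-3\zeta)}$ for large $t$. By Markov's inequality, with probability tending to one,
$$\sum_GL_G^u\le t^{u(s-2\zeta)}.$$

For $T=0$, this bound and equation 7.1 show that neither part contains a maximizer of $L$. The correct machines, for which $L=1$, are also excluded. Lemma 2 excludes the machines with $e>\delta$.

For $T>0$, we have $\beta>u$, so the contribution of either part to $Z_t$ is at most
$$O(\delta)\sum_GL_G^\beta\le O(\delta)\Big(\sum_GL_G^u\Big)^{\beta/u}\le O(\delta)\,t^{\beta(s-2\zeta)}.$$
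This is negligible by equation 7.1, and so are the contributions of $S_0$ and of $e>\delta$.

In both cases, $\theta(w)\to s$ in probability. By Lemma 2, $\theta(w)\le IK_0$ except with probability $O(t^{-3})$, so the expectation of $\theta(w)$ also tends to $s$.

**Theorem 4.** *Under assumptions (i)–(iii), for $n\ge2$ and $0<T<s$, the error $\varepsilon(t)$ lies between two positive multiples of $\log t/t$ for large $t$. For the convex perceptron and $0\le T<s$,*
$$\varepsilon(t)\sim\frac{n-1}{n+1}\,\frac{\log t}{It}.$$
*In particular, this law holds for every rule that minimizes the number of training errors.*

## 8 Machines with a Small Error

It remains to prove Lemma 1. In this section $\delta$ is an arbitrary small number. Put
$$g_+(v)=\min_{D_+}g,\qquad g_-(v)=\max_{D_-}g,\qquad r_+=-c-g_+,\qquad r_-=c+g_- .$$
Outside a null set of machines, $e(w)>0$ exactly when $r_+>0$ or $r_->0$. We call a point where $g_+$ or $g_-$ is attained a *contact point*. We argue for $D_+$, since the argument for $D_-$ differs only in signs.

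Let $Q(v)\ge1$ be a polynomial bound for $|U|$ and for the first and second derivatives of $g$ in $(x,v)$, with $x$ in the convex hull of $D$.

**A lower bound on the error.** Let $x^*$ be a contact point, and put $\tau=|\nabla_xg(x^*)|$. If $\tau>0$, then $x^*\in\partial D_+$, and the gradient is $\tau\nu$, where $\nu$ is the inward unit normal. For $r>0$, put
$$e_+(r)=\mu\{x\in D_+:g\le g_++r\},\qquad \ell=\kappa\min(1,\sqrt{r/Q}),\qquad h=\min(\ell,r/2\tau),$$
where $\kappa$ is a small constant. Then $h\ge\ell^2$.

The region $D_+$ contains a closed ball of fixed radius that contains $x^*$ and is tangent to the boundary there if $x^*\in\partial D_+$. Consider the points of this ball with $|x-x^*|\le\ell$ and, if $\tau>0$, with $\nu\cdot(x-x^*)\le h$. By Taylor's formula they satisfy $g\le g_++r$. Hence
$$e_+(r)\ge\ell^{n-1}h/K\ge\ell^{n+1}/K. \tag{8.1}$$
Since $e(w)\ge e_+(r_+)$ when $r_+>0$, it follows that
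$$r_\pm\le KQ(v)\rho^2\qquad\text{on }W(\delta). \tag{8.2}$$

**The limit in (a).** Call $x^*$ *regular* if $\tau>0$ and the Hessian $A$ of $g$ restricted to $\partial D_+$ is positive definite at $x^*$. When $\tau>0$, use coordinates $y$ along the boundary and the distance $d$ from it. Then
$$g-g_+=\tau d+\tfrac12y^TAy+o(d+|y|^2).$$

Rescale $y$ by $\sqrt r$ and $d$ by $r$. If all contact points are regular, they are finite in number, and
$$\lim_{r\to0}\frac{e_+(r)}{r^{(n+1)/2}}=k_+(v):=\sum_{x^*}\frac{2^{(n+1)/2}\,\Omega_{n-1}\,p(x^*)}{(n+1)\,\tau\sqrt{\det A}},$$
where $\Omega_{n-1}$ is the volume of the unit ball of $R^{n-1}$. Otherwise the limit is $k_+(v):=\infty$. This follows from Fatou's lemma if $A$ is singular, and from equation 8.1 if $\tau=0$. Define $k_-$ in the same way.

If $g_+<g_-$, then $r_++r_-$ is a positive number independent of $c$, so $e$ is bounded away from zero. If $g_+\ge g_-$, at most one of $r_\pm$ is positive.

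Now integrate first over $c$. Equation 8.2 justifies dominated convergence in $v$, and we obtain $q(W(\delta))/\delta^\lambda\to C<\infty$, where
$$C=\int_{g_+\ge g_-}\{\phi(g_+)\,k_+^{-\lambda}+\phi(g_-)\,k_-^{-\lambda}\}\,dq(v) \tag{8.3}$$
and $\phi$ is the standard normal density.

**Generic contacts.** Let $X(x)$ be an affine vector field. An infinitesimal displacement of the input along $X$ is realized by a change of $(U,b)$, and it changes $g$ at the rate $\nabla_xg\cdot X$.

Suppose that $\nabla_xg(x_1)\ne0$. The field $X(x)=\{\xi\cdot(x-x_1)\}\nabla_xg(x_1)$ changes the gradient at $x_1$ at the rate $|\nabla_xg(x_1)|^2\xi$, and $\xi$ is arbitrary. The tangential gradient at a boundary point is therefore a submersion in $v$ wherever $\nabla_xg\ne0$.

By parametric transversality, for almost every $v$, all critical points of $g|_{\partial D}$ with $\nabla_xg\ne0$ are nondegenerate. By the implicit function theorem, each is locally a smooth function of $v$, and this function is a submersion.

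For two distinct such points $x_1,x_2$, choose $X$ with $X(x_1)=0$ and $X(x_2)=\nabla_xg(x_2)$. The difference of their critical values then changes at a nonzero rate, so ties occur only on a null set of $v$. Thus, for almost every $v$ whose contact points on a class all have $\tau>0$, the contact point on that class is unique and regular.

**Positivity of $C$.** Since $P_0>0$, some machine has $r_+<0$ and $r_-<0$. By Sard's theorem, we may adjust $c$ so that $0$ is also a regular value of $f(\cdot,w)$.

Translate the input continuously along a vector joining a point of $D_+$ to a point of $D_-$. At the end of this translation, $r_+>0$. At the first moment when $\max(r_+,r_-)=0$, the contact points of one class lie on the zero set of $f$, so they all have $\tau>0$.

This is an open condition on $v$. Just before that moment, we also have $g_+>g_-$. Both conditions therefore hold on a nonempty open set, and almost everywhere on this set the integrand of equation 8.3 is positive. This proves (a).

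**Proof of (b).** The set of $v$ with a unique regular contact point on $D_\pm$ is open. Choose compact subsets $\mathcal K_\pm$ of these two sets, contained in $\{g_+\ge g_-\}$, that carry all but $\gamma/2$ of the integral in equation 8.3. Retain the machines in $W(\delta)$ with $v\in\mathcal K_+$ and $r_+>0$, and those with $v\in\mathcal K_-$ and $r_->0$. For small $\delta$, the rest have measure at most $\gamma\delta^\lambda$.

By compactness, uniformly for $v\in\mathcal K_+$ and $x\in D_+$,
$$g(x)-g_+\ge\{|x-x^*|^2+\mathrm{dist}(x,\partial D)\}/K .$$
Because $v\mapsto x^*$ is a submersion, the image of $q$ restricted to $\mathcal K_+$ has a bounded density on $\partial D_+$.

Assign each retained machine to the point $z$ nearest to its contact point. By equation 8.2, its error set lies in $\Pi(z,M)$ for a fixed $M$. Each group has measure $O(\rho^{n-1})\,O(\rho^2)=O(\delta)$.

**Proof of (c).** Write $\lesssim$ for an inequality up to a power of $\log(1/\delta)$. We make three reductions.

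1. We may assume $M\le K\rho^{-2}$, since otherwise a patch is all of $D$.
2. We may assume that $M$ exceeds a large fixed power of $\log(1/\delta)$, since otherwise (a) suffices.
3. We may restrict $v$ to the cube $|v|_\infty\le\log(1/\delta)$, whose complement has measure smaller than any power of $\delta$.

Then $Q\lesssim1$, and $r_\pm\le r_0$ for some $r_0\lesssim\rho^2$. For each $v$, the relevant values of $c$ lie in two intervals of length $r_0$. Suppose that $r=r_+>0$, and let $x^*$ be a contact point on $D_+$.

First suppose that $\tau<M^{-1/8}$. Since $r\lesssim1/M$, equation 8.1 gives $r^{(n+1)/2}M^{1/8}\lesssim\delta$. Thus $r\lesssim\delta^\lambda M^{-\lambda/8}$, and integration over $c$ gives the required bound for these machines.

For the other machines, put $\sigma=M^{1/8}\rho$. Consider a family of functions $\psi_j(v)$ whose first and second derivatives are $\lesssim1$, and let $\Psi=\sup_j\psi_j$. Call $v$ *exceptional* if two members of the family are within $2r_0$ of $\Psi(v)$ and differ there by more than $\sigma$ in some partial derivative.

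Add a common quadratic function to make all the $\psi_j$ convex on a slightly larger cube, and put $\epsilon=8r_0/\sigma$. At an exceptional point, for some coordinate vector $\mathbf e$,
$$\Psi(v+\epsilon\mathbf e)+\Psi(v-\epsilon\mathbf e)-2\Psi(v)\ge \epsilon\sigma-4r_0=4r_0 .$$
The left side is nonnegative throughout the cube. Its integral over the cube is $\lesssim\epsilon^2$, because $\Psi$ is convex with Lipschitz constant $\lesssim1$. The exceptional points therefore have measure $\lesssim\epsilon^2/r_0\lesssim M^{-1/4}$.

Apply this to the three families
$$\{-g(x,\cdot)\}_{x\in D_+},\qquad\{g(x,\cdot)\}_{x\in D_-},\qquad\{0\}\cup\{g(x',\cdot)-g(x,\cdot)\}_{x\in D_+,\,x'\in D_-}.$$
The machines with an exceptional $v$ have measure $\lesssim\delta^\lambda M^{-1/4}$, which is within the required bound.

Two errors in the same class give near-maximizers in the first or second family. If there are errors in both classes, their pair and the function $0$ are near-maximizers in the third, whose supremum is $r_++r_-\le2r_0$. For every remaining machine, then,
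$$|\nabla_vg(x)-\nabla_vg(x^*)|\lesssim\sigma\qquad\text{for all }x\in\Delta(w).$$

Now $\nabla_Ug=(\nabla_bg)\,x^T$ and $\tau\le|U|\,|\nabla_bg(x^*)|$. It follows that
$$|x-x^*|\lesssim\sigma/\tau\le M^{1/4}\rho .$$
This bound tends to zero, so $x\in D_+$. Taylor's formula gives $\tau\,\nu\cdot(x-x^*)\lesssim M^{1/2}\rho^2$, and hence
$$\mathrm{dist}(x,\partial D)\le\nu\cdot(x-x^*)+K|x-x^*|^2\lesssim M^{5/8}\rho^2 .$$
By the second reduction, $\Delta(w)\subset\Pi(z,M)$ for the point $z$ nearest to $x^*$. This proves (c).

**Proof of (d).** The error sets of a perceptron are unchanged when $w$ is divided by $|u|$. Equation 8.1 therefore gives $r_\pm\le K|u|\rho^2$ on $W(\delta)$.

Divide the sphere of directions $u/|u|$ into $O(\rho^{1-n})$ cells of diameter $O(\rho)$, and group the machines by cell. The direction is uniform and independent of $|u|$, and $|u|$ has finite mean. Each group thus has measure $O(\rho^{n-1}\rho^2)=O(\delta)$.

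Since the curvature is positive, the contact point is a Lipschitz function of the direction. Also, a cap of depth $O(\rho^2)$ lies within $O(\rho)$ of its contact point and within $O(\rho^2)$ of the boundary. The caps that one group cuts from a class therefore lie in a box with $n-1$ sides of length $O(\rho)$ and one side of length $O(\rho^2)$. This completes the proof of Lemma 1. ∎

## 9 Discussions

As an illustration, let a perceptron learn two disjoint disks in the plane, with one label in ten flipped. The error is of order $t^{-5/3}$ for $T>1$, and of order $(\log t/t)^{5/3}$ at $T=1$. It is $t^{-2/3-T+o(1)}$ for $1/3\le T<1$. For $T<1/3$ it is asymptotic to $\log t/(3It)$, which is about $0.19\log t/t$. This last coefficient does not depend on the sizes of the disks, their distance, or the input density.

The results also locate the limit of the annealed approximation, which replaces $\varepsilon(t)$ by $\int e\langle L^\beta\rangle dq/\langle Z_t\rangle$. For $T>1$, Section 4 shows that it is asymptotically exact, including the coefficient. At $T=1$, it equals the prior mean of $e$ for every $t$, and so predicts no learning at all. The true curve at that point is slower than the best one only by a factor of order $(\log t)^{1+\lambda}$.

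The noise model matters. Flipping labels at a constant rate leaves all correct machines statistically equivalent, whereas noise that depends smoothly on $f(x,w_0)$ generally distinguishes among them. Our theorems concern the former kind only. They also concern a single sampled machine, and do not describe the majority vote of the posterior.

For general networks, we have not determined the exponent on the interval $s<T<T_1$, where it is known only to lie between $1$ and $\lambda+T$. Nor have we determined the coefficient in the frozen phase. A multilayer network can make small islands of error inside a class, and can err near several distant points at once. We expect such machines to produce further transitions at low temperatures.
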